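\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rint}{r^{\rm int}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{Distribution Estimation under Arbitrary Context-Aware\\ Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-aware local differential privacy (LDP) assigns a separate budget to each ordered pair of symbols through a $k\times k$ matrix $E$. Acharya, Bonawitz, Kairouz, Ramage and Sun found the sample complexity of distribution estimation for two families of such matrices, high-low and block-structured. This work treats every matrix. We define a quantity $\Gamma(E)$ and show that, with universal constants, $\Theta(\Gamma(E)^2/\alpha^2)$ samples are necessary and sufficient for total variation error $\alpha\le c/\sqrt{\log k}$. As $n\to\infty$, the minimax risk is $(1+o(1))\Gamma(E)/\sqrt{2\pi n}$. The lower bounds allow full interaction, while the schemes use one message of $O(\log k)$ bits per user. We derive explicit rates, tight up to constants for all $\alpha\le1/64$, for tree metrics, for point sets in Euclidean space of fixed dimension, and for an asymmetric multi-level model containing both earlier families. For an arbitrary symmetric matrix we give an isoperimetric formula that is tight up to $O(\log k)$ in the same range.
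\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each user randomizes their own record before anyone else sees it. This is expensive: learning a distribution on $k$ symbols to accuracy $\alpha$ with budget $\eps=O(1)$ takes $\Theta(k^2/(\alpha^2\eps^2))$ samples instead of $\Theta(k/\alpha^2)$~\cite{DJW,YB1}. Context-aware LDP, introduced by Acharya, Bonawitz, Kairouz, Ramage and Sun~\cite{ABKRS}, lowers the cost by letting a matrix $E$ specify how well each symbol must be hidden behind each other symbol.

The saving was quantified in~\cite{ABKRS} for two families of matrices whose off-diagonal entries are $\eps$ or $\infty$. Many natural requirements have neither form. Protection of locations decays with distance, categories are nested, and sensitivity comes in more than two levels. This work determines the cost of distribution estimation for an arbitrary $E$ and evaluates it in each of these settings.

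\subsection{Related work}

For $\eps=O(1)$, Theorems 3 and 4 of~\cite{ABKRS} give the non-interactive sample complexities
\begin{equation}\label{eq:old}
\Theta\Big(\frac{s^2}{\alpha^2\eps^2}+\frac{k}{\alpha^2\eps}\Big)
\qquad\text{and}\qquad
\Theta\Big(\frac{\sum_j k_j^2}{\alpha^2\eps^2}\Big)
\end{equation}
for the high-low model with $s$ sensitive symbols and for blocks of sizes $k_j$, respectively. The first model goes back to the utility-optimized LDP of~\cite{MK}. Metric versions of LDP are studied in~\cite{ABCP,ACPP,XDHZ}, and mechanisms with per-symbol budgets in~\cite{GLXC}. We are not aware of matching sample complexity bounds for general metrics or general per-symbol budgets.

Exact asymptotic constants are known for classical LDP under $\ell_p$ loss, $1\le p\le2$~\cite{YB2}. Closest to this paper, Yoon, Park, Nam and Lee~\cite{YPNL} find the exact asymptotic mean squared error under utility-optimized LDP. They use a saddle point of the inverse Fisher information and a score-based linear estimator, and our upper bound follows that plan. They also prove an asymptotic Cram\'er--Rao bound for general compact classes of channels. These results concern non-interactive schemes and let $n\to\infty$ with the privacy constraint fixed. The reduction to extremal channels appears in~\cite{KOV}; see~\cite{NPL} for its formulation through cones. An asymptotic theory for sequentially interactive classical LDP is developed in~\cite{St}.

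Our finite-sample lower bounds use the interactive Assouad method of~\cite{ACST}, which rests on an inequality of Jayram~\cite{Ja}. Bounds on the trace of the Fisher information under LDP appear in~\cite{BCO}. Reading a dual solution off the optimality conditions is the idea behind the equivalence theorems of experimental design~\cite{KW}.

\subsection{Our contributions}

Theorem~\ref{thm:main} characterizes the minimax risk for every privacy matrix, symmetric or not, through one quantity $\Gamma(E)$. It gives finite-sample bounds with universal constants and the exact asymptotic constant. It also shows that interaction changes neither. The main step converts the error covariance of an optimal scheme into a hard family of distributions.

We then evaluate the rate. For symmetric matrices, Theorem~\ref{thm:sym} gives a formula in terms of neighborhoods of sets, tight up to $O(\log k)$, and constant-factor formulas for tree metrics and Euclidean point sets. For example, a square grid of $k$ locations with budget $\eps\le1$ per unit of distance needs $\Theta(k\min\{k,\eps^{-2}\}/(\alpha^2\eps^2))$ samples. Theorem~\ref{thm:ml} gives a closed form when the domain is split into blocks and each symbol has its own budget in $(0,\infty]$. Both rates in~\eqref{eq:old} are special cases.

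Two limitations remain. For a completely general $E$, the finite-sample bounds match only for $\alpha\le c/\sqrt{\log k}$, although Theorems~\ref{thm:sym} and~\ref{thm:ml} cover constant $\alpha$. Also, the general scheme comes from a convex program that may have exponential size.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:general}, \ref{sec:sym} and~\ref{sec:ml} treat general, symmetric and multi-level matrices. Section~\ref{sec:conc} lists open questions. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The domain is $\cX=[k]$ with $k\ge2$. We write $\Delta_k$ for the probability simplex, $u$ for the uniform distribution, $e_x$ for the coordinate vectors and $\one$ for the all-ones vector. The letters $c,C$ denote positive universal constants. With $\|t\|_{2/3}=(\sum_x|t_x|^{2/3})^{3/2}$, H\"older's inequality gives
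\begin{equation}\label{eq:holder}
\|(a_xb_x)_x\|_{2/3}\le\|a\|_1\|b\|_2 .
\end{equation}
We use Sion's minimax theorem~\cite{Si}: $\inf\sup=\sup\inf$ for a continuous convex-concave function on a product of convex sets, one of them compact.

\begin{definition}[Context-aware LDP~\cite{ABKRS}]
Let $E=(\eps_{x,x'})$ have zero diagonal and off-diagonal entries in $(0,\infty]$. Put
\[
\cC=\{v\in\RR^k_{\ge0}: v_x\le e^{\eps_{x,x'}}v_{x'}\text{ whenever }\eps_{x,x'}<\infty\}.
\]
A channel $Q$ is $E$-LDP if each likelihood vector $v^y=(Q(y\mid x))_{x\in\cX}$ lies in $\cC$.
\end{definition}

We exclude zero off-diagonal entries because they force two symbols to have the same output law. Outputs are taken to be countable; in general one replaces probabilities by densities.

\medskip\noindent\textbf{Distribution estimation.}
Each of $n$ users draws an independent sample from $p\in\Delta_k$ and reports it through the same channel $Q$. The minimax risk and the sample complexity are
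\[
r(E,n)=\inf_{Q\ E\text{-LDP}}\ \inf_{\hat p}\ \sup_{p\in\Delta_k}\tfrac12\EE\|\hat p-p\|_1,
\qquad n(E,\alpha)=\min\{n:r(E,n)<\alpha\}.
\]
A map $f$ from outputs to $\RR^k$ is \emph{unbiased} for $Q$ if $\sum_yf_x(y)v^y=e_x$ for all $x$. We write $\sd_p(f_x)$ for the standard deviation of $f_x$ when the input has law $p$.

\medskip\noindent\textbf{Interactive protocols.}
Users may instead post messages on a public board over any number of rounds. The law of the transcript $Y$ then has the product form
\begin{equation}\label{eq:rect}
\Pr(Y=y\mid x_1,\dots,x_n)=\prod_{i=1}^n g_{i,y}(x_i),\qquad g_{i,y}\ge0 .
\end{equation}
The protocol is $E$-LDP if $x_i\mapsto Y$ is an $E$-LDP channel for each $i$ and all values of the other inputs. By convexity, this remains true when the other inputs are drawn at random independently of $x_i$. The minimax risk over these protocols is $\rint(E,n)\le r(E,n)$. All our lower bounds are proved for $\rint$.

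\section{Distribution Estimation under General Context-Aware LDP}\label{sec:general}

The mass of a symbol is hard to estimate if its likelihood can be predicted from the likelihoods of the other symbols. The next definition quantifies this for all symbols at once.

\begin{definition}[Certificate]
A \emph{certificate} $(A,p,\mu)$ consists of a $k\times k$ matrix $A$ whose columns $a_x$ each sum to zero, a distribution $p\in\Delta_k$, and a vector $\mu\in\RR^k$ with $\ip\mu\one=1$, such that
\begin{equation}\label{eq:cert}
\|A^\top v\|_2^2=\sum_x\ip{a_x}v^2\le\ip pv\ip\mu v\qquad\text{for all }v\in\cC .
\end{equation}
Its \emph{value} is $\|(A_{xx})_x\|_{2/3}$, and $\Gamma(E)$ is the supremum of all values. The certificate is \emph{simple} if $a_x=t_x(e_x-e_{\pi(x)})$ with $t_x\ge0$ and $\pi(x)\ne x$.
\end{definition}

\begin{theorem}\label{thm:main}
For every privacy matrix $E$ and every $n\ge1$,
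\begin{equation}\label{eq:finite}
c\min\Big\{\frac{\Gamma(E)}{\sqrt n},\frac1{\sqrt{\log k}}\Big\}\le\rint(E,n)\le r(E,n)\le\frac{\Gamma(E)}{2\sqrt n}.
\end{equation}
In particular, $n(E,\alpha)=\Theta(\Gamma(E)^2/\alpha^2)$ for $\alpha\le c/\sqrt{\log k}$, with universal constants. Moreover,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\sqrt n\,\rint(E,n)=\lim_{n\to\infty}\sqrt n\,r(E,n)=\frac{\Gamma(E)}{\sqrt{2\pi}} .
\end{equation}
The upper bounds still hold if channels are limited to $2k^2+k$ outputs.
\end{theorem}

Every $E$ has the simple certificate $a_1=0$, $a_x=(e_x-e_1)/(2k)$ for $x\ge2$, and $p=\mu=(u+e_1)/2$. Its value is at least $\sqrt k/6$. This accounts for the non-private rate and lets us ignore rounding in $n(E,\alpha)$.

The vector $\mu$ may have negative entries, as it does in Section~\ref{sec:ml}. However, $\ip\mu v\ge0$ on $\cC$, as one sees by applying~\eqref{eq:cert} to $v+\tau\one$ and letting $\tau\downarrow0$. Since $\sum_yv^y=\one$, every $E$-LDP channel satisfies
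\begin{equation}\label{eq:info}
\sum_y\frac{\|A^\top v^y\|_2^2}{\ip p{v^y}}\le\sum_y\ip\mu{v^y}=1 .
\end{equation}
A term with zero denominator has zero numerator and is omitted.

\begin{lemma}\label{lem:weak}
If $f$ is unbiased for an $E$-LDP channel, then $\Gamma(E)\le\sup_p\sum_x\sd_p(f_x)$.
\end{lemma}

\begin{proof}
For any certificate, $A_{xx}=\ip{a_x}{e_x-p_x\one}=\sum_y(f_x(y)-p_x)\ip{a_x}{v^y}$. By Cauchy--Schwarz, $|A_{xx}|\le\sd_p(f_x)\beta_x$, where $\beta_x^2=\sum_y\ip{a_x}{v^y}^2/\ip p{v^y}$. Now $\|\beta\|_2\le1$ by~\eqref{eq:info}, and~\eqref{eq:holder} applies.
\end{proof}

\subsection{Achievability using duality}

The following proposition, proved in Appendix~\ref{app:dual}, supplies a scheme together with a certificate of its near-optimality.

\begin{proposition}\label{prop:dual}
For each $\gamma\in(0,1)$ there is a positive semidefinite matrix $\Sigma$, with $\Sigma\one=0$ and positive diagonal, such that the following hold. Write $\sigma_x=\sqrt{\Sigma_{xx}}$, $D=\operatorname{diag}(\sigma)$ and $F=\sum_x\sigma_x$.
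\begin{enumerate}
\item[(a)] There is a certificate $(A,p,\mu)$ of value $F$, with $A=\Sigma D^{-1/2}/\sqrt F$ and all $p_x>0$.
\item[(b)] Some $E$-LDP channel with at most $2k^2+k$ outputs has an unbiased $f$ with $\sum_xf_x\equiv1$ and $\sum_x\sd_{p'}(f_x)\le(1-\gamma)^{-2}F$ for every $p'\in\Delta_k$.
\end{enumerate}
Hence $F\le\Gamma(E)\le(1-\gamma)^{-2}F$, by Lemma~\ref{lem:weak}.
\end{proposition}

Let the users apply the channel in (b), and let $\tilde p=\frac1n\sum_if(Y_i)$. To obtain $\hat p\in\Delta_k$, raise the negative entries of $\tilde p$ to zero and remove the same total mass from the positive entries. The first step lowers the $\ell_1$ error by exactly that mass, and the second raises it by at most as much. So for any true distribution $p'$,
\[
\EE\|\hat p-p'\|_1\le\EE\|\tilde p-p'\|_1\le\frac1{\sqrt n}\sum_x\sd_{p'}(f_x)\le\frac{\Gamma(E)}{(1-\gamma)^2\sqrt n}.
\]
As $f$ is bounded, Lindeberg's theorem and uniform integrability give $\sqrt n\,\EE|\tilde p_x-p'_x|=\sqrt{2/\pi}\,\sd_{p'}(f_x)+o(1)$ uniformly in $p'$. Letting $\gamma\downarrow0$ proves the upper bounds in~\eqref{eq:finite} and~\eqref{eq:limit}.

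\subsection{Lower bound}

We use a weighted version of the Assouad-type bound of~\cite{ACST}, proved in Appendix~\ref{app:assouad}. Here $z^{\oplus\ell}$ is $z$ with coordinate $\ell$ flipped.

\begin{lemma}\label{lem:assouad}
Let $(A,p,\mu)$ be a certificate, and let $Z$ be uniform on $\{\pm1\}^m$. Let $b_\ell>0$ and $w_\ell\in\RR^k$ satisfy
\[
\sum_\ell b_\ell\le1,\qquad\sum_\ell b_\ell\ip{w_\ell}v^2\le\kappa\|A^\top v\|_2^2\quad\text{for all }v.
\]
Let $p_z\in\Delta_k$ for each $z$, and let a set of \emph{good} $z$ have probability at least $1-\beta$. Suppose that $p_z\ge p/2$ for good $z$, and that $p_z-p_{z^{\oplus\ell}}=\pm w_\ell$ whenever $z$ and $z^{\oplus\ell}$ are good. Then the transcript $Y$ of any $E$-LDP protocol on $n$ samples from $p_Z$ satisfies
\[
\sum_\ell b_\ell\,\EE\big[\EE[Z_\ell\mid Y]^2\big]\le8n\kappa+4\beta .
\]
\end{lemma}

Apply Proposition~\ref{prop:dual} with $\gamma=1/2$, so that $F\ge\Gamma(E)/4$. We build a random perturbation with covariance proportional to $\Sigma$. Let $\nu_\ell$ be the nonzero eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$, with orthonormal eigenvectors $\xi_\ell$. Put $b_\ell=\nu_\ell/F$ and $c_\ell=\sqrt{\nu_\ell}\,D^{1/2}\xi_\ell$. Then $\sum_\ell b_\ell=1$ and
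\begin{equation}\label{eq:frame}
\sum_\ell c_\ell c_\ell^\top=\Sigma,\qquad
\sum_\ell b_\ell c_\ell c_\ell^\top=AA^\top,\qquad
c_\ell^\top D^{-1}c_{\ell'}=\nu_\ell\,\one\{\ell=\ell'\}.
\end{equation}
Each $c_\ell$ sums to zero because $\Sigma\one=0$. Define
\[
q=\frac\sigma F\in\Delta_k,\qquad
s=\min\Big\{\frac F{40\sqrt n},\frac1{\sqrt{8\ln(800k)}}\Big\},\qquad
\theta_z=\frac sF\sum_\ell z_\ell c_\ell .
\]
Coordinate $x$ of $\theta_Z$ is a Rademacher sum with standard deviation $sq_x$. Call $z$ good if $|\theta_z(x)|\le q_x/2$ for all $x$. By Hoeffding's inequality, $Z$ is bad with probability at most $2ke^{-1/(8s^2)}\le1/400$. Set $p_z=(p+q)/2+\theta_z$ for good $z$, and $p_z=(p+q)/2$ otherwise.

By~\eqref{eq:frame}, Lemma~\ref{lem:assouad} applies with $w_\ell=2sc_\ell/F$ and $\kappa=4s^2/F^2$. Let $M=\EE[\theta_Z\mid Y]$. Cauchy--Schwarz and the last identity in~\eqref{eq:frame} give
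\[
\EE\|M\|_1^2\le F\,\EE[M^\top D^{-1}M]=s^2\sum_\ell b_\ell\,\EE\big[\EE[Z_\ell\mid Y]^2\big]\le0.03\,s^2 .
\]
Khintchine's inequality gives $\EE\|\theta_Z\|_1\ge s/\sqrt3$. For any estimator $\hat p$, put $\hat\theta=\hat p-(p+q)/2$. Jensen's inequality gives $\EE\|M-\hat\theta\|_1\le\EE\|\theta_Z-\hat\theta\|_1$, and so $\EE\|\theta_Z-M\|_1\le2\EE\|\theta_Z-\hat\theta\|_1$. Also $\EE[\|\theta_Z\|_1;Z\text{ bad}]\le s/20$, by Cauchy--Schwarz in each coordinate. Therefore
\[
\EE\|\hat p-p_Z\|_1\ge\EE\|\hat\theta-\theta_Z\|_1-\frac s{20}
\ge\frac s2\Big(\frac1{\sqrt3}-\sqrt{0.03}\Big)-\frac s{20}\ge\frac s7 .
\]
This proves~\eqref{eq:finite}. The lower bound in~\eqref{eq:limit} is proved in Appendix~\ref{app:limit}.

The logarithm served only to keep the perturbation inside the simplex. Simple certificates avoid it, as we show in Appendix~\ref{app:simple}.

\begin{proposition}\label{prop:simple}
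If $E$ has a simple certificate of value $L$, then $\rint(E,n)\ge\min\{1/64,\,L/(800\sqrt n)\}$. In particular, $n(E,\alpha)\ge cL^2/\alpha^2$ for all $\alpha\le1/64$.
\end{proposition}

\section{Distribution Estimation under Symmetric Matrices}\label{sec:sym}

Replacing a symmetric $E$ by its shortest-path distances leaves $\cC$ unchanged. So let $E$ be a metric, possibly with infinite values, and put
\[
K_{xz}=e^{-\eps_{x,z}},\qquad\delta_x=1-\max_{z\ne x}K_{xz},\qquad\varphi_S(z)=\max_{x\in S}K_{xz},
\]
with $\varphi_\emptyset=0$. Then $\cC=\{v\ge0:v_z\ge K_{xz}v_x\text{ for all }x,z\}$. By the triangle inequality, $\cC$ contains $\varphi_S$ and $Kp$ for all $S\subseteq\cX$ and $p\in\Delta_k$. Define
\begin{align*}
\Phi(E)&=\max\Big\{\|t\|_{2/3}:\ t\ge0,\ p\in\Delta_k,\ \sum_{x\in S}\delta_x^2t_x^2\le\ip p{\varphi_S}^2\text{ for all }S\subseteq\cX\Big\},\\
\Lambda(E)&=\max_{p\in\Delta_k}\sum_x\frac{\sqrt{(Kp)_x}}{\delta_x}.
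\end{align*}
The constraint in $\Phi$ is isoperimetric: it compares the weight of a set with the mass of its exponentially discounted neighborhood.

\begin{theorem}\label{thm:sym}
Let $E$ be a metric and let $\alpha\le1/64$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1]$,
\[
c\max\Big\{\frac{\Phi(E)^2}{\log k},\ \eta\,\Phi((1+\eta)E)^2,\ \Lambda(E)^2\Big\}\le\alpha^2n(E,\alpha)\le C\,\Phi(E)^2 .
\]
\item[(b)] If $E$ is the path metric on a set of vertices of a tree with edge lengths in $[0,\infty]$, then $n(E,\alpha)=\Theta(\Lambda(E)^2/\alpha^2)$, with universal constants.
\item[(c)] Let $\cX\subset\RR^d$ and $\eps_{x,z}=\|x-z\|_2$. Let $S_1,S_2,\dots$ be the partition of $\cX$ by unit lattice cubes. Then, with constants depending only on $d$,
\[
n(E,\alpha)=\Theta\bigg(\frac1{\alpha^2}\sum_j\Big(\sum_{x\in S_j}\frac1{\delta_x}\Big)^2\bigg).
\]
\end{enumerate}
\end{theorem}

Part (b) covers hierarchies of nested blocks of any depth, since ultrametrics are tree metrics. Part (c) covers geo-indistinguishability~\cite{ABCP} on any finite set of locations. For a cubic grid of $k$ points with spacing $\eps\le1$, it gives $\Theta(k\min\{k,\eps^{-d}\}/(\alpha^2\eps^2))$.

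The simpler quantity $\Lambda$ does not suffice in general. Take the incidence graph of a projective plane of order $q$, with edge length $\frac12\ln q$, so that $k=\Theta(q^2)$. The rows of $K$ sum to $O(q)$, so $\Lambda^2=O(kq)$. Any $m\le q$ points meet at least $mq/2$ lines, and dually. Hence, for nonempty $S$,
\[
\|\varphi_S\|_1\ge c\max\{|S|,\ q,\ \sqrt q\min(|S|,q)\}\ge c\,|S|^{1/2}q^{3/4}.
\]
Taking $p=u$ and $t$ constant gives $\Phi^2\ge ckq^{3/2}\ge c'k^{1/4}\Lambda^2$.

\subsection{Achievability using random test vectors}

By Theorem~\ref{thm:main}, it suffices to bound $\Gamma(E)$.

\begin{proposition}\label{prop:phi}
Every metric $E$ satisfies $\Gamma(E)\le\sqrt8\,\Phi(E)$.
\end{proposition}

\begin{proof}
Fix a certificate $(A,p,\mu)$. If $v\in\cC$ and $v\le\one$, then $2\cdot\one-v\in\cC$, because
\[
v_z-K_{xz}v_x\le(1-K_{xz}^2)v_z\le2(1-K_{xz}).
\]
As $\mu$ is nonnegative on $\cC$, we get $\ip\mu v\le2\max_xv_x$ on $\cC$. The minimax theorem on $\Delta_k\times(\cC\cap\Delta_k)$ yields $\mu'\in\Delta_k$ with $\ip\mu v\le2\ip{\mu'}v$ on $\cC$. Thus $\|A^\top v\|_2^2\le2\ip{\bar p}v^2$ on $\cC$, where $\bar p=(p+\mu')/2$.

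Given $S$, let $v=\varphi_S-\sum_{x\in S}B_x\delta_xe_x$ with independent fair bits $B_x$. Then $v\in\cC$. Indeed, for $z\in S$ and $x\ne z$ we have $v_z\ge K_{xz}\ge K_{xz}v_x$, and for $z\notin S$ we have $v_z\ge K_{xz}\varphi_S(x)\ge K_{xz}v_x$. For $x\in S$, the variance of $\ip{a_x}v$ is at least $A_{xx}^2\delta_x^2/4$. Taking expectations gives $\sum_{x\in S}\delta_x^2A_{xx}^2\le8\ip{\bar p}{\varphi_S}^2$.
\end{proof}

This is the upper bound in (a). For (b), Appendix~\ref{app:tree} shows that $\Phi(E)\le37\Lambda(E)$ for tree metrics. For (c), let $(t,p)$ be feasible for $\Phi$ and put $U_j=\sum_{x\in S_j}1/\delta_x$. By~\eqref{eq:holder}, $\|t|_{S_j}\|_{2/3}\le U_j\ip p{\varphi_{S_j}}$. Applying~\eqref{eq:holder} again, over $j$, gives
\[
\|t\|_{2/3}\le\|U\|_2\sum_j\ip p{\varphi_{S_j}}\le\|U\|_2\max_z\sum_j\varphi_{S_j}(z)=O_d(\|U\|_2).
\]

\subsection{Lower bound}

\begin{lemma}\label{lem:sob}
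If $\sum_x\delta_x^2t_x^2v_x^2\le\ip pv^2$ on $\cC$ for some $p\in\Delta_k$ and $t\ge0$, then $E$ has a simple certificate of value $\|t\|_{2/3}/6$.
\end{lemma}

\begin{proof}
If $\delta_x\le1/2$, let $\pi(x)$ be a nearest neighbor of $x$, so that $|v_x-v_{\pi(x)}|\le2\delta_xv_x$. Otherwise take $\pi(x)\in\{1,2\}\setminus\{x\}$. In both cases $(v_x-v_{\pi(x)})^2\le4\delta_x^2(v_x^2+(v_1+v_2)^2)$. The hypothesis at $v=\one$ gives $\sum_x\delta_x^2t_x^2\le1$. Hence $\sum_xt_x^2(v_x-v_{\pi(x)})^2\le36\ip{\bar p}v^2$, where $\bar p=(p+e_1+e_2)/3$.
\end{proof}

Each lower bound in (a) follows from Lemma~\ref{lem:sob} and Proposition~\ref{prop:simple}, after rescaling $t$. The first two use the level-set argument familiar from capacitary inequalities~\cite{Ma}. For $v\in\cC$ let $S_\tau=\{x:v_x>\tau\}$, and write $\omega(S)=\sum_{x\in S}\delta_x^2t_x^2$. Then
\[
\varphi_{S_\tau}(z)\le\min\{1,v_z/\tau\},\qquad\sum_x\delta_x^2t_x^2v_x^2=\int_0^\infty2\tau\,\omega(S_\tau)\,d\tau .
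\]
Suppose $(t,p)$ is feasible for $\Phi(E)$, and put $b=\ip{p+u}v$. Then $\omega(S_\tau)\le\min\{1,b/\tau\}^2$, and $S_\tau$ is empty for $\tau\ge kb$. So the integral is at most $(1+2\ln k)b^2$, which gives the first bound.

Suppose instead that $(t,p)$ is feasible for $\Phi((1+\eta)E)$. Scaling $E$ up does not decrease $\delta_x$, and it replaces $\varphi_S$ by $\varphi_S^{1+\eta}$. Hence
\[
\omega(S_\tau)\le\frac{\ip pv}\tau\sum_zp_z\min\{1,v_z/\tau\}^{1+\eta}.
\]
The integral is then at most $2(1+1/\eta)\ip pv^2$, which gives the second bound.

For the third, let $p$ attain $\Lambda=\Lambda(E)$. Put $q_x=\sqrt{(Kp)_x}/(\delta_x\Lambda)$ and $t_x=\Lambda q_x^{3/2}$, so that $q\in\Delta_k$ and $\|t\|_{2/3}=\Lambda$. On $\cC$ we have $(Kp)_xv_x\le\ip pv$, and therefore
\[
\sum_x\delta_x^2t_x^2v_x^2=\sum_xq_x(Kp)_xv_x^2\le\ip pv\ip qv\le\ip{(p+q)/2}v^2 .
\]
This also proves the lower bound in (b). For (c), choosing $p(S_j)\propto U_j^2$ shows that $\Lambda(E)\ge e^{-\sqrt d/2}\|U\|_2$.

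\section{Distribution Estimation under Multi-Level LDP}\label{sec:ml}

Partition $\cX$ into blocks $\cX_1,\dots,\cX_m$ of sizes $k_1,\dots,k_m$, and give each symbol a budget $\eps_x\in(0,\infty]$. The \emph{multi-level} matrix has $\eps_{x,x'}=\eps_x$ for distinct $x,x'$ in the same block, and $\eps_{x,x'}=\infty$ across blocks. Let $x_j$ have the smallest budget in $\cX_j$, and define
\[
\eta_j=1-e^{-\eps_{x_j}},\qquad g_x=\frac1{e^{\eps_x}-1},\qquad
\Gamma_j=\frac1{\sqrt{\eta_j}}\sum_{x\in\cX_j\setminus\{x_j\}}\sqrt{g_x+\frac1{k_j}} .
\]
Note that $\eta_jg_x\le1-\eta_j$ for $x\in\cX_j$.

\begin{theorem}\label{thm:ml}
For every multi-level matrix and every $\alpha\le1/64$, with universal constants,
\[
n(E,\alpha)=\Theta\bigg(\frac{k+\sum_j\Gamma_j^2}{\alpha^2}\bigg).
\]
\end{theorem}

Let $\eps=O(1)$. For one block with $s\ge1$ budgets equal to $\eps$ and the rest infinite, the numerator is $\Theta((s-1)^2/\eps^2+k/\eps)$. If all budgets equal $\eps$, it is $\Theta(k+\sum_j(k_j-1)^2/\eps^2)$. These are the rates~\eqref{eq:old} when $s\ge2$ and when all $k_j\ge2$, respectively. They also show how~\eqref{eq:old} must be adjusted for a single sensitive symbol or for singleton blocks.

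\subsection{Achievability using a variant of unary encoding}

We use unary encoding~\cite{EPK,WBLJ} with symbol-dependent flip probabilities, as in~\cite{MK,GLXC}. A user in block $j$ reports $j$ and independent bits $Y_x$ for $x\in\cX_j\setminus\{x_j\}$. Write $\eta=\eta_j$. The bit $Y_x$ has mean $b_x^+$ if the user holds $x$, and mean $b_x$ otherwise, where
\[
b_x=\frac{\eta g_x}{2-\eta}\le\frac12,\qquad b_x^+=b_x+\frac\eta2(1-b_x).
\]
Then $(1-b_x^+)/(1-b_x)=1-\eta/2$, and $b_x^+/b_x=e^{\eps_x}(1-\eta/2)$ when $\eps_x<\infty$.

To check privacy, let $x\in\cX_j$ have $\eps_x<\infty$ and $Q(y\mid x)>0$. Then $Q(y\mid x_j)>0$. The ratio $Q(y\mid x')/Q(y\mid x_j)$ is at least $1-\eta/2$ for all $x'\in\cX_j$. For $x'=x$ it is at most $e^{\eps_x}(1-\eta/2)$, also when $x=x_j$. So the channel is $E$-LDP.

Let $I_j$ indicate that block $j$ is reported. Put $f_x=I_j(Y_x-b_x)/(b_x^+-b_x)$ for $x\in\cX_j\setminus\{x_j\}$, and let $f_{x_j}$ be $I_j$ minus their sum. This $f$ is unbiased. Since $b_x^+-b_x\ge\eta/4$,
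\[
\EE f_x^2=\frac{p(\cX_j)b_x(1-b_x)}{(b_x^+-b_x)^2}+\frac{p_x(1-2b_x)}{b_x^+-b_x}\le\frac{16g_xp(\cX_j)+4p_x}\eta\qquad(x\ne x_j).
\]
Minkowski's inequality for $f_{x_j}$ and the bound $\sqrt{(k_j-1)/\eta}\le\sqrt2\,\Gamma_j$ give $\sum_{x\in\cX_j}\sd_p(f_x)\le\sqrt{p(\cX_j)}\,(1+14\Gamma_j)$. By Cauchy--Schwarz and Lemma~\ref{lem:weak}, $\Gamma(E)^2\le\sum_j(1+14\Gamma_j)^2$. Theorem~\ref{thm:main} now gives the upper bound with $O(\log k)$ bits per user.

\subsection{Lower bound}

Fix a block with $k_j\ge2$, and let $u^j$ be uniform on it. For $v\in\cC$ and $x\in\cX_j\setminus\{x_j\}$, we have $v_x-(1-\eta_j)v_{x_j}\ge0$ and $g_x|v_x-v_{x_j}|\le v_{x_j}$. Hence
\[
|v_x-v_{x_j}|\le2\eta_j\ip{\mu^x}v,\qquad
\Big(g_x+\frac1{k_j}\Big)|v_x-v_{x_j}|\le2\ip{p^j}v,
\]
where $\mu^x=(e_x-(1-2\eta_j)e_{x_j})/(2\eta_j)$ and $p^j=(e_{x_j}+u^j)/2$. Both vectors sum to one. The numbers $q_x=\Gamma_j^{-1}\sqrt{(g_x+1/k_j)/\eta_j}$ also sum to one over $\cX_j\setminus\{x_j\}$. Multiplying the two inequalities and averaging with weights $q_x$ gives
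\[
\sum_{x\in\cX_j\setminus\{x_j\}}\frac{\Gamma_j^2q_x^3}4(v_x-v_{x_j})^2\le\ip{p^j}v\ip{\bar\mu^j}v,\qquad\bar\mu^j=\sum_xq_x\mu^x .
\]
Let $G^2=\sum_j\Gamma_j^2$. If $G>0$, multiply by $\beta_j^2$, where $\beta_j=\Gamma_j^2/G^2$, and sum over blocks. All factors on the right are nonnegative. We obtain a simple certificate with $t_x=\beta_j\Gamma_jq_x^{3/2}/2$, $t_{x_j}=0$, $p=\sum_j\beta_jp^j$ and $\mu=\sum_j\beta_j\bar\mu^j$. Its value is $G/2$. Applying Proposition~\ref{prop:simple} to it, and to the certificate of value at least $\sqrt k/6$ from Section~\ref{sec:general}, proves Theorem~\ref{thm:ml}.

\section{Conclusion}\label{sec:conc}

One inequality on the cone of likelihood vectors governs distribution estimation under every context-aware constraint, with or without interaction. We do not know whether $\Gamma(E)^2/\alpha^2$ remains the sample complexity at constant $\alpha$ for all $E$. It is also open whether the logarithm in Theorem~\ref{thm:sym}(a) is needed, and whether $\Gamma(E)$ can be approximated in polynomial time.

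\appendix

\section{Upper Bound Proofs}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

The cone $\cC$ is polyhedral and has $\one$ in its interior. Let $v^1,\dots,v^N$ be nonzero generators; they span $\RR^k$. The set $\cL=\{\lambda\ge0:\sum_j\lambda_jv^j=\one\}$ is a compact polytope. It contains a point $\lambda^0$ with positive entries, since $\one-\tau\sum_jv^j\in\cC$ for small $\tau>0$. Each $\lambda\in\cL$ defines the $E$-LDP channel $Q_\lambda(j\mid x)=\lambda_jv^j_x$. For $p\in\Delta^\gamma:=(1-\gamma)\Delta_k+\gamma u$, set
\[
I(\lambda,p)=\sum_j\lambda_j\frac{v^j(v^j)^\top}{\ip p{v^j}},\qquad
\sigma_x(\lambda,p)=\Big(\min_{\ip w\one=0,\ w_x=1}w^\top I(\lambda,p)w\Big)^{-1/2}\in(0,\infty],
\]
and $F(\lambda,p)=\sum_x\sigma_x(\lambda,p)$. As a function of $\lambda$, the minimum is concave, upper semicontinuous, nondecreasing and homogeneous of degree one. So $F(\cdot,p)$ is convex and lower semicontinuous.

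\medskip\noindent\textbf{The best estimator at a given distribution.}
A nonzero vector in the kernel of $I=I(\lambda,p)$ is orthogonal to every $v^j$ with $\lambda_j>0$, and hence to $\one$. Thus $F(\lambda,p)=\infty$ when $I$ is singular.

Suppose $I$ is invertible. Since $Ip=\one$, the matrix $\Sigma=I^{-1}-pp^\top$ satisfies $\Sigma\one=0$ and $\Sigma I\Sigma=\Sigma$. The map $j\mapsto I^{-1}v^j/\ip p{v^j}$ is unbiased, has coordinate sum one, and has covariance $\Sigma$ under $p$. For any unbiased $f$ and any $w$ allowed in the minimum,
\[
1=\sum_j\lambda_j(f_x(j)-p_x)\ip w{v^j}\le\sd_p(f_x)\sqrt{w^\top Iw}.
\]
So $\sd_p(f_x)\ge\sigma_x$, and in particular $\Sigma_{xx}\ge\sigma_x^2>0$. The choice $w=\Sigma e_x/\Sigma_{xx}$ gives $\sigma_x^2\ge\Sigma_{xx}$. Consequently
\[
F(\lambda,p)=\sum_x\sqrt{\Sigma_{xx}}=\min_fG(f,p),\qquad G(f,p):=\sum_x\sd_p(f_x),
\]
where $f$ ranges over the affine space of unbiased maps with coordinate sum one. The function $G$ is convex in $f$. It is concave in $p$, because $\sd_p(f_x)^2$ is a linear function of $p$ minus $p_x^2$. Hence $F(\lambda,\cdot)$ is concave.

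\medskip\noindent\textbf{One scheme for all distributions.}
On $((1-\gamma)\cL+\gamma\lambda^0)\times\Delta^\gamma$, the matrix $I$ is invertible and $F(\cdot,\cdot)$ is continuous. Let $(\lambda^*,p)$ be a saddle point, and set $F=\min_{\lambda\in\cL}F(\lambda,p)$. By monotonicity and homogeneity,
\[
\max_{p'\in\Delta^\gamma}F(\lambda^*,p')=\min_{\lambda\in\cL}F((1-\gamma)\lambda+\gamma\lambda^0,p)\le(1-\gamma)^{-1/2}F<(1-\gamma)^{-1}F .
\]
The minimax theorem for $G$, with the channel $Q_{\lambda^*}$, gives a single $f$ with $G(f,\cdot)\le(1-\gamma)^{-1}F$ on $\Delta^\gamma$. Concavity gives $(1-\gamma)G(f,p')\le G(f,(1-\gamma)p'+\gamma u)$. So $G(f,p')\le(1-\gamma)^{-2}F$ for all $p'\in\Delta_k$.

With $f$ fixed, normalization, unbiasedness and all variances depend on $\lambda^*$ only through the $2k^2+k$ linear forms
\[
\sum_j\lambda^*_jv^j_z,\qquad\sum_j\lambda^*_jv^j_zf_x(j),\qquad\sum_j\lambda^*_jv^j_zf_x(j)^2\qquad(x,z\in\cX).
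\]
By Carath\'eodory's theorem for cones, a nonnegative vector with at most $2k^2+k$ nonzero entries gives the same values. This proves (b).

\medskip\noindent\textbf{The certificate.}
Let $\lambda$ minimize $F(\cdot,p)$ over $\cL$, and take $I$ and $\Sigma$ at $(\lambda,p)$. For $\lambda'\in\cL$ put $I'=I(\lambda',p)$. Since $(I'-I)p=0$, the derivative of $\Sigma$ in the direction $\lambda'-\lambda$ is
\[
-I^{-1}(I'-I)I^{-1}=-\Sigma(I'-I)\Sigma .
\]
Minimality therefore gives $\tr(D^{-1}\Sigma I'\Sigma)\le\tr(D^{-1}\Sigma I\Sigma)=F$. With $A=\Sigma D^{-1/2}/\sqrt F$, this says that
\[
\max_{\lambda'\in\cL}\sum_j\lambda'_j\frac{\|A^\top v^j\|_2^2}{\ip p{v^j}}=1 .
\]
Linear programming duality yields $\mu$ with $\ip\mu\one=1$ such that~\eqref{eq:cert} holds at every $v^j$. The triangle and Cauchy--Schwarz inequalities extend it to all nonnegative combinations of the $v^j$. The columns of $A$ sum to zero, and $A_{xx}=\sigma_x^{3/2}/\sqrt F$, so the value is $F$. This proves (a).\qed

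\subsection{Proof of the upper bound for tree metrics}\label{app:tree}

Let $(t,p)$ be feasible for $\Phi(E)$, and put $\rho=Kp$ and $\omega_x=\delta_x^2t_x^2$. The singleton constraints give $\omega_x\le\rho_x^2$, so symbols with $\rho_x=0$ may be ignored. By~\eqref{eq:holder},
\[
\|t\|_{2/3}\le\Lambda(E)\Big(\sum_x\omega_x/\rho_x\Big)^{1/2}.
\]
It remains to bound the last sum. Fix an integer $j\ge0$, and let $R=2^{-j}$ and $T_j=\{x:R/2<\rho_x\le R\}$. Give each $z\in\cX$ the mass $p_z\varphi_{T_j}(z)$, and give the other tree vertices mass zero. The total mass is $M_j=\ip p{\varphi_{T_j}}$.

We use a standard separator construction. Root the tree. Repeatedly mark a deepest vertex whose remaining subtree has mass above $R$, and discard that subtree. This creates at most $M_j/R$ marks. Then mark all least common ancestors of marked vertices, and the root, for a total of $N\le2M_j/R+1$ marks.

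In the original tree, each component of unmarked vertices has mass at most $R$. It has one marked neighbor above and at most one below, and a lower neighbor determines the component. So at most $2N$ neighbor sets occur. Merge components with the same neighbor set greedily into groups of mass at most $2R$, so that all but one group per neighbor set has mass at least $R$. The groups and the single marked vertices split $T_j$ into at most $3N+M_j/R\le7M_j/R+3$ parts.

Each part $S$ satisfies $\ip p{\varphi_S}\le4R$. For a singleton $\{x\}$, this holds because $\rho_x\le R$. For a group with neighbors $a,b$, possibly equal, let $x_a,x_b\in S$ be closest to $a$ and $b$. A path from a symbol $z$ outside the group to $S$ passes through $a$ or $b$, so $\varphi_S(z)\le K_{zx_a}+K_{zx_b}$. Such symbols contribute at most $\rho_{x_a}+\rho_{x_b}\le2R$. Symbols inside the group contribute at most its mass. Feasibility now gives
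\[
\sum_{x\in T_j}\frac{\omega_x}{\rho_x}\le\frac2R\,(4R)^2\Big(\frac{7M_j}R+3\Big)=32\,(7M_j+3\cdot2^{-j}).
\]
Finally, each $z$ with $p_z>0$ lies in some $T_i$. As $\rho\in\cC$, every $x\in T_j$ has $K_{xz}\le\min\{\rho_x/\rho_z,\rho_z/\rho_x\}\le\min\{1,2^{1-|i-j|}\}$. Thus $\sum_j\varphi_{T_j}(z)\le5$, and so $\sum_jM_j\le5$. Summing over $j$ gives $\sum_x\omega_x/\rho_x\le32\cdot41<37^2$.\qed

\section{Lower Bound Proofs}

\subsection{Proof of Lemma~\ref{lem:assouad}}\label{app:assouad}

Write $H^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2\le2$. We first recall Jayram's argument~\cite{Ja}. Fix two input distributions. For $B\subseteq[n]$, let $P_B$ be the law of the transcript when the users in $B$ sample from the second and all others from the first. Then
\begin{equation}\label{eq:jayram}
H^2(P_\emptyset,P_{[n]})\le4\sum_{i=1}^nH^2(P_\emptyset,P_{\{i\}}).
\end{equation}
To see this, put $\zeta_B=\sqrt{P_B}-\sqrt{P_\emptyset}$. For disjoint $B,B'$, \eqref{eq:rect} gives $P_BP_{B'}=P_\emptyset P_{B\cup B'}$, so $\|\zeta_{B\cup B'}\|_2=\|\zeta_B-\zeta_{B'}\|_2$. Any $N$ vectors satisfy $\sum_{a<b}\|\zeta_a-\zeta_b\|_2^2\le N\sum_a\|\zeta_a\|_2^2$. Averaging over perfect matchings, an even number $N$ of disjoint sets can be merged in pairs so that $\sum\|\zeta_B\|_2^2$ grows by a factor of at most $N/(N-1)$. Start from the singletons, padded with empty sets to a power of two. Then~\eqref{eq:jayram} follows from $\prod_{a\ge1}(1-2^{-a})^{-1}<4$.

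Now let $P^z$ be the law of $Y$ given $Z=z$, and let $P^\pm$ be its law given $Z_\ell=\pm1$. By joint convexity of $H^2$,
\[
\EE\big[\EE[Z_\ell\mid Y]^2\big]=\sum_y\frac{(P^+(y)-P^-(y))^2}{2(P^+(y)+P^-(y))}\le H^2(P^+,P^-)\le\EE H^2(P^Z,P^{Z^{\oplus\ell}}).
\]
The event that $Z$ or $Z^{\oplus\ell}$ is bad contributes at most $4\beta$. Fix a good $z$. Let $v^{i,y}$ be the likelihood vectors of the $E$-LDP channel $x_i\mapsto Y$ when the other users sample from $p_z$. They do not depend on $\ell$. By~\eqref{eq:jayram}, the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, the bound $p_z\ge p/2$, and~\eqref{eq:info},
\[
\sum_{\ell:\,z^{\oplus\ell}\text{ good}}b_\ell H^2(P^z,P^{z^{\oplus\ell}})
\le4\sum_{i=1}^n\sum_y\frac{\sum_\ell b_\ell\ip{w_\ell}{v^{i,y}}^2}{\ip{p_z}{v^{i,y}}}\le8n\kappa .
\]
Averaging over $z$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:simple}}\label{app:simple}

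Assume $L>0$ and put $q_x=(t_x/L)^{2/3}$, so that $q\in\Delta_k$. Color the symbols red or blue at random. Let $T$ contain the red $x$ with $q_x>0$ and $\pi(x)$ blue. Then $\pi(T)\cap T=\emptyset$, and some coloring has $q(T)\ge1/4$. For $z\in\{\pm1\}^T$ and $s=\min\{1/4,L/(50\sqrt n)\}$, define
\[
p_z=\frac p2+\frac14\sum_xq_x(e_x+e_{\pi(x)})+s\sum_{x\in T}z_xq_x(e_x-e_{\pi(x)}).
\]
Every $p_z$ is a distribution with $p_z\ge p/2$. Lemma~\ref{lem:assouad} applies with $b_x=q_x$, $w_x=2sq_x(e_x-e_{\pi(x)})$, $\kappa=4s^2/L^2$ and $\beta=0$. For $x\in T$, the mass $p_z(x)$ is a constant plus $sq_xz_x$. Any real estimate of $Z_x$ has conditional expected error at least $1-|\EE[Z_x\mid Y]|$. Hence
\[
\EE\|\hat p-p_Z\|_1\ge s\sum_{x\in T}q_x\big(1-\EE|\EE[Z_x\mid Y]|\big)\ge s\Big(\frac14-\sqrt{8n\kappa}\Big)\ge\frac s8 .
\]
Thus $\rint(E,n)\ge s/16$.\qed

\subsection{Proof of the lower bound in~\eqref{eq:limit}}\label{app:limit}

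We use a Bernstein--von Mises argument that is uniform over protocols. Take the certificate $(A,p,\mu)$ of value $F$ from Proposition~\ref{prop:dual}, and fix $\tau>0$. All error terms below may depend on these choices, but not on the protocol or the transcript.

Let $\Pi$ be the orthogonal projection onto $V=\one^\perp$. Draw $h$ from the centered Gaussian on $V$ with covariance $\tau^2\,\mathrm{Id}$, conditioned on $\|h\|_2\le n^{1/8}$. The users sample from $p_h=p+h/\sqrt n$, which has positive entries for large $n$.

For a transcript of positive probability, rescale the factors in~\eqref{eq:rect} to vectors $v_1,\dots,v_n$ with $\ip p{v_i}=1$. Their entries are at most $1/\min_xp_x$. Given $h$, the channel of user $i$ has likelihood vector $\Pr(Y=y\mid h)\,v_i/\ip{p_h}{v_i}$. So $v_i\in\cC$ and $\EE[v_i/\ip{p_h}{v_i}\mid h]=\one$. Since $\ip{p_h}{v_i}=1+o(1)$, inequality~\eqref{eq:cert} gives
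\begin{equation}\label{eq:meaninfo}
\EE\|A^\top v_i\|_2^2\le\EE\ip\mu{v_i}=1+o(1).
\end{equation}

The likelihood of $h$ is proportional to $\prod_i(1+\ip h{v_i}/\sqrt n)$. Expanding the logarithm, the posterior density on the ball $\|h\|_2\le n^{1/8}$ is proportional to
\[
\exp\big(\ip hS-\tfrac12h^\top Jh+O(n^{-1/8})\big),
\]
where
\[
S=\frac1{\sqrt n}\sum_i\Pi v_i,\qquad J=\tau^{-2}\,\mathrm{Id}_V+\frac1n\sum_i\Pi v_i(\Pi v_i)^\top .
\]

We next show that $\|S\|_2\le n^{1/10}$ with probability $1-o(1)$. Given $h$, the vectors $\Pi e_{X_i}/p_h(X_i)$ are independent, centered and bounded. By~\eqref{eq:rect}, their conditional expectations given $(h,Y)$ are $\Pi v_i/\ip{p_h}{v_i}$. So $S_h=n^{-1/2}\sum_i\Pi v_i/\ip{p_h}{v_i}$ has $\EE\|S_h\|_2^2=O(1)$. Also $\|S-S_h\|_2=O(\|h\|_2)$. Hence $\EE\|S\|_2^2=O(1)$, and Markov's inequality applies.

On this event, the Gaussian $N(J^{-1}S,J^{-1})$ on $V$ has a mean of norm at most $\tau^2n^{1/10}$ and covariance at most $\tau^2\,\mathrm{Id}$. On the ball, the posterior density is at least $1-o(1)$ times its density. We may clip each estimate $\hat h_x=\sqrt n(\hat p_x-p_x)$ to $[-n^{1/8},n^{1/8}]$. The complement of the ball then contributes $o(1)$ to the Gaussian expectation of $|\hat h_x-h_x|$. Therefore
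\[
\EE\big[\|\hat h-h\|_1\mid Y\big]\ge\sqrt{2/\pi}\sum_xs_x-o(1),\qquad s_x^2:=(\Pi e_x)^\top J^{-1}\Pi e_x\le\tau^2 .
\]
Since $a_x\in V$, Cauchy--Schwarz gives $|A_{xx}|=|\ip{\Pi e_x}{a_x}|\le s_x(a_x^\top Ja_x)^{1/2}$. By~\eqref{eq:holder}, $\sum_xs_x\ge F\,(\sum_xa_x^\top Ja_x)^{-1/2}$. The $s_x$ are bounded, so the exceptional event costs $o(1)$. Jensen's inequality and~\eqref{eq:meaninfo} now yield
\[
\liminf_{n\to\infty}\sqrt n\,\rint(E,n)\ge\frac F{\sqrt{2\pi}}\big(1+\tau^{-2}\tr(A^\top A)\big)^{-1/2}.
\]
Let $\tau\to\infty$, and then $\gamma\downarrow0$.\qed

\end{document}
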